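# The Price of Guarding a Simulator against Hidden Change: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy computed from a calibrated simulator can become suboptimal without any sign in its own data. Experiments reveal such a change, but they lose value when nothing has changed. We determine this tradeoff, including its leading constant, for systems whose optimal value is smooth in the latent parameter. Suppose the operator accepts an expected loss $B$ over $T$ periods in an unchanged system, with $B$ growing at least polynomially. The least worst-case regret under one change is then asymptotically

$$\min_{0<b\le B}\Big\{\frac{\Gamma\,T\log\log T}{b}+\frac b2\Big\},$$

where $\Gamma$, assumed positive, is the price of the cheapest design whose Fisher information dominates the Hessian of the optimal value. The lower bound covers every adaptive strategy. A repeated design with occasional audits attains it. Without a budget, the minimax regret is asymptotically $\sqrt{2\Gamma T\log\log T}$, so a single change already rules out the rate $\sqrt T$. We evaluate $\Gamma$ for dynamic pricing and for linear bandits on the ball, and we extend the result to several changes.

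## 1 Introduction

A seller who sets a price from a fitted demand curve sees demand at that price only. If the curve later rotates around the current price, sales look as they did before, although another price has become better. The seller can find out by testing other prices. Every test loses revenue if the curve has not moved.

Parikh et al. (2026) study this situation for an operator who runs a fleet of units from a simulator. They place a budget on departures from the recommended policy and give a rank condition for on-policy data to identify the latent distribution. They also show that reliable detection of a hidden change costs at least a constant times the smallest loss from one departure. That bound does not say how much regret a given budget prevents. It also vanishes when decisions can be varied continuously, since a departure can then be arbitrarily cheap. We take up the quantitative problem behind their work: *for a given loss in an unchanged system, what is the least regret that can be guaranteed in a changed one, and which experiments attain it?*

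We solve this problem asymptotically when the optimal value is smooth (Theorem 1). The model enters through one number $\Gamma$, which can be computed in the simulator. For budgets up to $\sqrt{2\Gamma T\log\log T}$, the least regret is asymptotically $\Gamma T\log\log T/B+B/2$. A larger budget brings no further gain to first order. With $S$ changes, the minimax regret has order $\sqrt{ST\log\log T}$ for each fixed $S$, and our constants match as $S$ grows (Theorem 2).

The iterated logarithm comes from not knowing the size of the change. A change of size $r$ costs about $r^2$ per period and needs about $r^{-2}$ units of information to be seen. About $\log T$ different sizes are therefore equally dangerous. At a typical moment, noise imitates one of them with a log-likelihood ratio near $\log\log T$, and the operator cannot afford to pursue all weaker evidence. The main difficulty is to prove this for strategies that speed up, pause, or bunch their experiments in response to the data.

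The result also determines the one-change minimax regret of two standard problems (Corollary 1). For pricing with linear demand, noise level $\sigma$, and initially optimal price $z^*$, it is asymptotically $\sigma z^*\sqrt{T\log\log T}$. For linear bandits on the unit ball of $\mathbb R^p$, it is asymptotically $\sigma\sqrt{(p-1)T\log\log T}$.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the problem. Section 5 states the results, Section 6 describes the procedure that attains them, and Section 7 discusses their scope. Appendices A–D contain the proofs.

## 2 Related Work

Four lines of work are closest to ours. They concern changing bandits, changing demand, experimental design, and sequential detection.

For finitely many arms, Garivier and Moulines (2011) show that regret $B$ in a stationary instance forces regret of order $T/B$ in a changing one. Zhang (2026) determines the corresponding frontier up to constants for a disclosed family with deterministic rewards. For linear bandits with $S$ separated changes, Gerogiannis et al. (2026) obtain regret $\sqrt{ST}$ up to dimension and logarithmic factors. When informative observations are free, the cost of a change is only logarithmic (Gafni et al., 2026).

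Without changes, the minimax regret has order $\sqrt T$ for linear-demand pricing (Keskin and Zeevi, 2014) and for linear bandits on the sphere (Rusmevichientong and Tsitsiklis, 2010). Besbes and Zeevi (2011) prove a $\sqrt T$ lower bound for pricing with one change. Keskin and Zeevi (2017) and Zhao et al. (2023) match this order up to logarithms under conditions on the size of the changes. Jiang and Zhao (2026) remove those conditions, again up to logarithms. To our knowledge, it was not known whether a factor beyond $\sqrt T$ is necessary.

The program that defines $\Gamma$ has a known form. Requiring the information matrix to dominate the Hessian of a performance loss is the principle of least costly identification (Bombois et al., 2006; Hjalmarsson, 2009). Pricing a design by its regret is as in Graves and Lai (1997).

From sequential detection we take the likelihood-ratio representation of average delay (Pollak and Tartakovsky, 2009) and geometrically spaced windows (Lai, 1995). Sampling faster under suspicion appears in Banerjee and Veeravalli (2013). Iterated logarithms are a familiar cost of an unknown effect size or scale (Farrell, 1964; Spokoiny, 1996), and averaging likelihood ratios over scales is standard in adaptive testing.

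Our contribution is the exact frontier. Its main new ingredient is Lemma 4, which shows that no adaptive schedule for acquiring information avoids the iterated logarithm or reduces its constant.

## 3 Setting

We first describe the decisions and the record. We then state three assumptions and discuss them.

### 3.1 Decisions, Record, and Simulator

The latent parameter lies in a compact set $\mathcal N\subset\mathbb R^p$ that is the closure of its interior. A *path* $(\nu_0,\dots,\nu_T)$ in $\mathcal N$ is fixed in advance and unknown. A *change* is a period $t\ge1$ with $\nu_t\ne\nu_{t-1}$. Changes have no minimum size or spacing.

In period $t$, a *strategy* chooses a decision $z_t\in\mathcal Z$ from the earlier record and its own randomization. It observes a conditionally independent draw $O_t\sim P_{\nu_t}(\cdot\mid z_t)$. The mean reward is

$$m(z,\nu)=\theta_0(z)+\theta(z)^\top\nu,$$

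with $\theta_0$ and $\theta$ known and bounded. The *optimal value* is $V(\nu)=\sup_z m(z,\nu)$, defined on all of $\mathbb R^p$. The *gap* of a decision is $\Delta_\nu(z)=V(\nu)-m(z,\nu)$. We write $F_\nu(z)$ for the Fisher information matrix of one observation. The *simulator* is this model at a known interior point $\nu^{\rm sim}$.

### 3.2 Assumptions

**Assumption 1 (Observations).** *One of the following holds.*

*(a) There are $K=p+1$ regimes with known laws $P_i(\cdot\mid z)$, and $P_\nu$ is their mixture with shares $(\nu,1-\mathbf 1^\top\nu)$. All shares are positive on $\mathcal N$.*

*(b) $O=\phi_0(z)+\Phi(z)\nu+\sigma\xi$, where $\xi$ is a standard Gaussian vector, $\phi_0$, $\Phi$, and $\sigma>0$ are known, and $\Phi$ is bounded.*

**Assumption 2 (Smooth value).** *On an open set containing $\mathcal N$, the function $V$ is twice continuously differentiable and the supremum is attained by a measurable plug-in decision $z[\nu]$.*

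**Assumption 3 (Spanning design).** *Some finite list of decisions has positive definite total information at every $\nu\in\mathcal N$.*

Assumption 1(a) is the finite-regime structure of Parikh et al. (2026), and (b) corresponds to their Gaussian working likelihood. A decision can be a whole policy for an episode, with the trajectory as the observation. The regime is then drawn once per episode and stays hidden, so the observed process need not be Markov. We do not allow carryover between episodes.

Assumption 2 describes decisions, such as prices and quantities, whose optimum moves smoothly with the parameter. We write $Q_\nu=\nabla^2V(\nu)$, which is positive semidefinite because $V$ is convex. Assumption 3 says that experiments can identify the parameter. It places no condition on on-policy data.

We state the results for one unit. A fleet of $n$ conditionally independent units sharing $\nu_t$ is a single unit with decision set $\mathcal Z^n$. For fixed $n$, Theorems 1 and 2 hold for the fleet with $n\Gamma$ in place of $\Gamma$ (Appendix A).

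## 4 The Problem

### 4.1 Regret and the Budget

The *regret* of a strategy on a path is $\mathbb E\sum_{t=1}^T\Delta_{\nu_t}(z_t)$. Its *no-change loss* is its regret on the constant path $\nu^{\rm sim}$.

> **Problem statement.** Among strategies with no-change loss at most $B$, minimize the largest regret over paths that start at $\nu_0=\nu^{\rm sim}$ and have at most one change. Write $R^*(T,B)$ for the infimum.

### 4.2 Designs and Their Price

A *design* is a finitely supported function $\eta:\mathcal Z\to[0,\infty)$. At a parameter $\mu$, its *price* is $\sum_z\eta(z)\Delta_\mu(z)$ and its *information* is $\sum_z\eta(z)F_\mu(z)$. Define

$$\Gamma(\mu)=\inf\Big\{\sum_z\eta(z)\Delta_\mu(z):\ \sum_z\eta(z)F_\mu(z)\succeq Q_\mu\Big\}.\tag{1}$$

Weight on $z[\mu]$ is free, so the design pays only for what on-policy data cannot supply. By Assumption 3, $\bar\Gamma=\sup_{\mu\in\mathcal N}\Gamma(\mu)$ is finite. From here on, $L=\log\log T$.

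## 5 The Loss–Regret Frontier

This section treats one change and then several changes. It closes by evaluating the constant.

### 5.1 One Change

**Theorem 1 (Exact frontier).** *Let Assumptions 1–3 hold, let $\Gamma=\Gamma(\nu^{\rm sim})>0$, and fix $\zeta>0$. Uniformly over $B\in[T^\zeta,\infty]$,*

$$R^*(T,B)=(1+o(1))\min_{0<b\le B}\Big\{\frac{\Gamma TL}{b}+\frac b2\Big\}.$$

*In particular, $R^*(T,\infty)=(1+o(1))\sqrt{2\Gamma T\log\log T}$.*

Appendix B proves the lower bound and Appendix C the upper bound. For a small budget, the first term dominates and measures the regret suffered before the change is detected. The second term reflects the experiments already paid for when a late change arrives.

### 5.2 Several Changes

Let $R_S(T)$ be the minimax regret over paths with at most $S$ changes, with no budget and an unknown starting point.

**Theorem 2 (Several changes).** *Let Assumptions 1–3 hold.*

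*(i) Fix $\zeta\in(0,1/2)$ and let $T^\zeta\le B\le T^{1-\zeta}$. There is a strategy with no-change loss at most $B$ whose regret on every path from $\nu^{\rm sim}$ with $S$ changes is at most*

$$B+(\bar\Gamma+o(1))\,\frac{STL}{B}.$$

*Neither the strategy nor the $o(1)$ term depends on $S$.*

*(ii) Suppose that $\Gamma$ is continuous and $\bar\Gamma>0$. Then $R_0(T)=O(\sqrt T)$ and $R_1(T)=(1+o(1))\sqrt{2\bar\Gamma TL}$. For each fixed $S\ge1$,*

$$\sqrt{4S-2-2\log S}-o(1)\ \le\ \frac{R_S(T)}{\sqrt{\bar\Gamma TL}}\ \le\ \sqrt{4S}+o(1).$$

Appendices B and C also prove this theorem. Part (ii) shows that guarding against one change costs more, by an unbounded factor, than learning the initial parameter from scratch.

### 5.3 The Constant

Suppose that the operator observes only a noisy reward, $O=m(z,\nu)+\sigma\xi$. The changes that on-policy data miss at $\mu$ form the *hidden subspace* $\mathcal H=\{\delta:\theta(z[\mu])^\top\delta=0\}$. This is the kernel in the rank condition of Parikh et al. (2026, Theorem 4). Let $d$ be the rank of the quadratic form $Q_\mu$ on $\mathcal H$. It counts the hidden directions that move the optimal decision to first order.

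**Theorem 3 (Price per hidden direction).** *In this model, under Assumptions 2 and 3 and at an interior $\mu$, we have $\Gamma(\mu)\le d\sigma^2/2$. Moreover, $\Gamma(\mu)>0$ if and only if $d>0$. The bound is an equality if $V(\mu+\delta)\le V(\mu)+\frac12\delta^\top Q_\mu\delta$ for all $\delta\in\mathcal H$.*

**Corollary 1 (Linear bandits and pricing).**

*(i) Let $\mathcal Z$ be the unit ball of $\mathbb R^p$, with $p\ge2$. Let $m(z,\nu)=z^\top\nu$ be observed with $N(0,\sigma^2)$ noise, and let $0\notin\mathcal N$. Then $\Gamma\equiv(p-1)\sigma^2/2$, and*

$$R^*(T,\infty)\sim R_1(T)\sim\sigma\sqrt{(p-1)T\log\log T}.$$

*(ii) Let $\nu=(\alpha_1,\alpha_2)$ have positive entries. At price $z$, let the observed demand be $\alpha_1-\alpha_2z+\sigma\xi$ and the mean reward be $z(\alpha_1-\alpha_2z)$. Let $\mathcal Z$ be a compact interval whose interior contains $z[\nu]=\alpha_1/(2\alpha_2)$ for all $\nu\in\mathcal N$. Then $\Gamma(\nu)=\sigma^2z[\nu]^2/2$, and*

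$$R^*(T,\infty)\sim\sigma\,z[\nu^{\rm sim}]\sqrt{T\log\log T}.$$

Appendix D proves both statements.

## 6 The Audit Procedure

The procedure repeats one batch of tests at a slow rate. It follows up suspicious results by running the same batch without pause. We give its parameters, its steps, and its spending rate.

### 6.1 Parameters

Fix a tolerance $\kappa\in(0,1/10)$ and a reference rate $\varepsilon\in[T^{-1},T^{-\zeta'}]$, for a fixed $\zeta'>0$. Put

$$u=L^{1/10},\qquad M=\lceil u^2/\varepsilon\rceil,\qquad q_1=\lceil u^3/\varepsilon\rceil,\qquad r_0=u^{-1/2},\qquad r_*=\sqrt{\varepsilon/u}.$$

The window lengths and their thresholds are

$$\mathcal W=\{\lceil(1+\kappa)^i\rceil:i\ge0\}\cap[L\sqrt u,\,q_1],\qquad \rho_w=(1-\kappa)^{-2}\sqrt{2L/w}.$$

The procedure holds a *working model* $\mu$, initially $\nu^{\rm sim}$. Its *batch* is a list of decisions of bounded length, obtained by rounding a near-optimal design in (1). Lemma 3 supplies numbers $\lambda_\mu$ and $\gamma_\mu$, and a constant $c>0$, such that the batch has

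$$\text{information }J_\mu\succeq\lambda_\mu Q_\mu+cI,\qquad\text{price}\le\lambda_\mu\gamma_\mu.\tag{2}$$

Here $\gamma_\mu\le\bar\Gamma+\kappa$ everywhere, and $\gamma_\mu=\Gamma(\nu^{\rm sim})+\kappa$ near $\nu^{\rm sim}$.

Each run of the batch gives the estimate $J_\mu^{-1}\sum\psi_\mu$ of $\nu-\mu$, where $\psi_\mu$ is the score of an observation at $\mu$. We write $\|x\|^2=x^\top J_\mu x$, and $|x|$ for the Euclidean norm.

### 6.2 Cycles, Audits, and Recalibration

A *recalibration* runs four blocks of $M$ batches. For each block it adds the mean estimate to $\mu$ and takes a nearest point of $\mathcal N$. It adopts the first of these four points that is within Euclidean distance $r_*/2$ of another. If there is none, it adopts the last.

An *audit of radius $r$* runs up to $M$ batches in succession. It is abandoned at the first count $i\ge u/r^2$ at which the mean of its $i$ estimates has $\|\cdot\|\le r$. If it is not abandoned, a recalibration follows.

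The procedure runs in *cycles*. Each cycle has a rate $\varepsilon'$, which lies between two fixed positive multiples of $\varepsilon$. The cycle deploys $z[\mu]$ for $\lceil\lambda_\mu\gamma_\mu/\varepsilon'\rceil$ *waiting periods* and then runs one *routine batch*. After the $q$-th routine batch of the horizon, the procedure takes the following steps. A recalibration cancels any that remain.

1. If $q_1$ divides $q$, recalibrate.
2. If $\lceil u^5\rceil$ divides $q$, run an audit of radius $r_0$.
3. Check each $w\in\mathcal W$ such that $\lceil\kappa w\rceil$ divides $q$ and the last $w$ routine batches all follow the latest recalibration, if there has been one. If their mean estimate has $\|\cdot\|\ge\rho_w$, run an audit of radius $\rho_w/3$.

### 6.3 The Spending Rate

Against several changes, every cycle uses the rate $\varepsilon$. Against one change, the rate increases over the horizon, so that early and late changes cause the same regret. It drops to $\kappa\varepsilon$ when the working model moves away from the simulator. Equation (9) gives the schedule.

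Every departure is thus a run of a batch specified in advance, under a stopping rule specified in advance. The lower bound shows that unrestricted exploration cannot improve on this to first order. Unlike the experiments of Parikh et al. (2026), audits may stop early and have no cap per review. The budget applies to the expected no-change loss.

## 7 Conclusion

When the optimal value is smooth, the design problem (1) determines the cost of guarding a simulator against an abrupt change. A positive $\Gamma$ means that off-policy data are needed. A near-optimal design says which tests to run, and the schedule (9) says when to run them.

The results are asymptotic for a fixed model. Since $\log\log T$ grows slowly, lower-order terms will matter at practical horizons, and we have not tuned or simulated the procedure. For a fixed $S\ge2$, our constants do not coincide. Gradual drift, carryover between episodes, and nonsmooth values lie outside the theorems.

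## Appendix A. Likelihoods, Gaps, and Batches

Positive constants $c$ and $C$ may depend on the model and on fixed tolerances, and may change from line to line. They do not depend on $T$, the strategy, or the path. The constant in $O(\kappa)$ is absolute. We let $T\to\infty$ before $\kappa\to0$. In Lemmas 1 and 2, $\mu,\nu\in\mathcal N$ and $\delta=\nu-\mu$.

**Lemma 1 (Likelihoods).** *For every decision $z$, the following hold with $F=F_\mu(z)$.*

*(i) $F\preceq CI$, $F_\nu(z)\preceq(1+C|\delta|)F$, and $\mathbb E_\nu\psi_\mu=F\delta$.*

*(ii) The quantity $\log\mathbb E_\nu\exp\{x^\top(\psi_\mu-F\delta)\}$ is at most $C|x|^2$. If $|x|\le1$, it is also at most $\frac12(1+C|x|+C|\delta|)x^\top Fx$.*

*(iii) If $|\delta|\le c$ and $\ell=\log(dP_\nu/dP_\mu)$, then*

$$|\mathbb E_\mu\ell|+\mathbb E_\mu\ell^2+\mathbb E_\nu\ell^2\le C\delta^\top F\delta,\qquad \mathbb E_\nu\ell\le\tfrac12(1+C|\delta|)\delta^\top F\delta.$$

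*Proof.* In the Gaussian model, $\psi_\mu\sim N(F\delta,F)$ under $\nu$, and $\ell=\delta^\top\psi_\mu-\frac12\delta^\top F\delta$. All claims follow directly.

In the mixture model, write $p_i$ and $p_\mu$ for densities. The score $\psi_\mu=((p_i-p_K)/p_\mu)_{i<K}$ is uniformly bounded, and $p_\nu/p_\mu=1+\delta^\top\psi_\mu$. This identity, used also with $\mu$ and $\nu$ exchanged, gives (i). It also gives $\mathbb E_\nu(x^\top\psi_\mu)^2\le(1+C|\delta|)x^\top Fx$.

Part (ii) follows from Hoeffding's lemma and from the bound $\log\mathbb Ee^X\le\frac12e^{\|X\|_\infty}\mathbb EX^2$ for centered $X$. Part (iii) follows by expanding $\log(1+y)$ and $(1+y)\log(1+y)$ at $y=\delta^\top\psi_\mu$, which has $\mu$-mean zero. ∎

These are the only properties of the observations used for Theorems 1 and 2. They persist under products of a fixed number of independent observations. Gaps and information add over units, and the fleet's Hessian is $nQ_\mu$. This justifies the fleet statement in Section 3.2.

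**Lemma 2 (Gaps).** *Uniformly in $\mu$ and $z$:*

*(i) $\Delta_\nu(z[\mu])=\frac12\delta^\top Q_\mu\delta+o(|\delta|^2)$ as $\delta\to0$, and $\Delta_\nu(z[\mu])\le C|\delta|^2$;*

*(ii) $|\theta(z)-\nabla V(\mu)|^2\le C\Delta_\mu(z)$;*

*(iii) $\Delta_\nu(z)\ge\Delta_\nu(z[\mu])-C|\delta|\sqrt{\Delta_\mu(z)}$.*

*Proof.* The function $V$ is globally Lipschitz and is $C^2$ near the compact set $\mathcal N$. Hence $V(\mu+x)\le V(\mu)+\nabla V(\mu)^\top x+C|x|^2$ for all $x$. Since $m(z,\mu+x)\le V(\mu+x)$,

$$(\theta(z)-\nabla V(\mu))^\top x\le\Delta_\mu(z)+C|x|^2.$$

Optimizing over $x$ gives (ii). In particular, $\theta(z[\mu])=\nabla V(\mu)$. Thus $\Delta_\nu(z[\mu])=V(\nu)-V(\mu)-\nabla V(\mu)^\top\delta$, which gives (i). Part (iii) follows from (ii) and the identity

$$\Delta_\nu(z)=\Delta_\nu(z[\mu])+\Delta_\mu(z)-(\theta(z)-\nabla V(\mu))^\top\delta.\qquad∎$$

**Lemma 3 (Batches).** *A batch and numbers $\lambda_\mu\ge1$ and $\gamma_\mu\in[\kappa,\bar\Gamma+\kappa]$ can be chosen measurably from a finite menu so that (2) holds on $\mathcal N$. Near $\nu^{\rm sim}$ we may take $\gamma_\mu=\Gamma(\nu^{\rm sim})+\kappa$.*

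*Proof.* At a point $\mu_0$, take a feasible $\eta$ in (1) with price below $\Gamma(\mu_0)+\kappa/2$. Round $\lambda\eta$ up to integers and append the spanning design. For large $\lambda$, the price is strictly below $\lambda(\Gamma(\mu_0)+\kappa)$ and the information strictly dominates $\lambda Q_{\mu_0}$. By continuity, both inequalities hold with a margin near $\mu_0$. Take a finite cover by such neighborhoods, listing that of $\nu^{\rm sim}$ first. Use the first neighborhood that contains $\mu$. ∎

In particular, $\|\cdot\|$ and $|\cdot|$ are uniformly equivalent. By Lemma 1, batch estimates are unbiased and uniformly sub-Gaussian.

## Appendix B. Lower Bounds

### B.1 Detection at Many Scales

Fix a strategy, a point $\mu$ in a compact subset of the interior of $\mathcal N$, and a unit vector $e$. Set

$$k=\lfloor(\log T)/L^2\rfloor,\qquad\Lambda=\log k,\qquad h_j=k^{2j+2},\qquad\nu^j=\mu+e/\sqrt{h_j}\quad(0\le j\le k).$$

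Then $\Lambda\sim L$ and $h_k=T^{o(1)}$.

Expectations in this subsection are under the constant path $\mu$. Let $\mathcal F_t$ contain the strategy's randomization and the observations before period $t$. Define the *information clock*

$$I_t=\sum_{i<t}e^\top F_\mu(z_i)e.$$

Let $\mathcal L_j(s,t)$ be the likelihood ratio of $\nu^j$ to $\mu$ for the observations of periods $s,\dots,t-1$. For $\mathcal F_t$-measurable *marks* $\chi_t\in\{0,1\}$, put

$$D_j=\mathbb E\sum_{1\le s\le t\le T}\chi_s\chi_t\,\mathcal L_j(s,t).$$

In the application, a mark means that the strategy still acts as if nothing had changed. Then $D_j/T$ bounds from below its average delay in responding to $\nu^j$.

**Lemma 4 (Many scales).** *Fix $\zeta>0$. Suppose that $\mathbb EI_{T+1}\le\beta$ for some $\beta\in[T^\zeta,T]$, and that $\mathbb E\sum_t\chi_t=(1-o(1))T$. Then*

$$\max_{0\le j\le k}\frac{D_j}{h_j}\ge(2-o(1))\frac{\Lambda T^2}{\beta}.$$

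*Proof.* We first bound the density of the marks on the information clock. We then show that the likelihood ratios average out over scales, which leaves a count of pairs.

Fix $\kappa\in(0,1/10)$ and put $H_j=2(1-2\kappa)\Lambda h_j$. Let $\tau(x)$ be the first $t\le T$ with $I_t\ge x$, or $T+1$ if there is none. The increments of the clock are bounded. For stopping times $\tau\le\tau'$ with $I_{\tau'}-I_\tau\le y$, Lemma 1(iii) and Doob's inequality give

$$\mathbb E\Big[\max_{\tau\le t\le\tau'}|\log\mathcal L_j(\tau,t)|\,\Big|\,\mathcal F_\tau\Big]\le C\big(\sqrt{y/h_j}+y/h_j\big).\tag{3}$$

We may assume $D_0\le2\Lambda h_0T^2/\beta$, since otherwise the claim holds.

*Step 1: thinning.* Divide the clock axis into cells $[ih_0,(i+1)h_0)$, and place period $t$ in the cell containing $I_t$. Retain the first $M_0=\lceil\Lambda^3h_0T/\beta\rceil$ marks in each cell, and only those with $I_t<\Lambda\beta$. Whether $t$ is retained is $\mathcal F_t$-measurable. By Markov's inequality, the second restriction removes at most $T/\Lambda$ marks in expectation.

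The first restriction removes as many marks as there are marks followed by at least $M_0$ others in their cell. Call $s$ *steady* if $\mathcal L_0(s,t)\ge1/\Lambda$ for every later $t$ in its cell. By (3), each $s$ is unsteady with probability at most $C/\log\Lambda$. A steady mark followed by $M_0$ others contributes at least $M_0/\Lambda$ to the sum defining $D_0$. The expected number removed is therefore at most

$$CT/\log\Lambda+\Lambda D_0/M_0=o(T).$$

From now on, use only the retained marks. This can only decrease each $D_j$. Their number $N$ satisfies $\mathbb EN=(1-o(1))T$. With $\varrho=6\Lambda^3T/\beta$, every clock interval of length $y\ge h_0$ contains at most $\varrho y$ of them.

Let $f(x)$ be the number of marks in the cell of $x$, divided by $h_0$. Then $0\le f\le\varrho$, $\int f=N$, and $f$ vanishes outside $[0,2\Lambda\beta]$. We will use the estimate

$$\varrho^2\cdot2\Lambda\beta\cdot\Lambda k^{-\kappa/2}=o(T^2/\beta).\tag{4}$$

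*Step 2: disjoint windows.* For a clock position $x$ and $1\le j\le k$, let $\mathcal S_j(x)$ be the set of marks $s$ with

$$x-H_j\le I_s<x-H_{j-1}.$$

Put $\tau_j=\tau(x-H_{j-1})$ and

$$K_{j,s}=\min\{\mathcal L_j(s,\tau_j),\,k^{1-\kappa}\},\qquad X_j(x)=\frac1{H_j}\sum_{s\in\mathcal S_j(x)}K_{j,s}.$$

Let $Y_j(x)$ be the maximum of $|\log\mathcal L_j(\tau_j,t)|$ over $\tau_j\le t\le\tau(x+h_0)$. The clock advances by at most $3H_{j-1}$ on this range, so (3) gives $\mathbb EY_j(x)\le C\sqrt\Lambda/k$.

If $t$ lies in the cell of $x$ and $s\in\mathcal S_j(x)$, then $s<\tau_j\le t\le\tau(x+h_0)$. Hence

$$\mathcal L_j(s,t)\ge K_{j,s}e^{-Y_j(x)}\ge K_{j,s}-k^{1-\kappa}Y_j(x).$$

Sum over $s$, average $x$ over the cell, and sum over marked $t$. Since $|\mathcal S_j(x)|\le\varrho H_j$, (4) gives

$$\frac{D_j}{H_j}\ge\mathbb E\int f(x)X_j(x)\,dx-o(T^2/\beta).\tag{5}$$

*Step 3: averaging over scales.* Fix $x$. The event $\{s\in\mathcal S_j(x)\}$ is $\mathcal F_s$-measurable. On it, the clock advances by at most $H_j$ from $s$ to $\tau_j$.

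Suppose the parameter changes to $\nu^j$ at $s$. By Lemma 1(iii), the predictable part of $\log\mathcal L_j(s,\tau_j)$ is then at most $(1-2\kappa+o(1))\Lambda$. Its martingale part has conditional second moment at most $C\Lambda$. By Chebyshev's inequality, $\mathcal L_j(s,\tau_j)\le k^{1-\kappa}$ with conditional probability $1-o(1)$. Changing measure back gives

$$\bar K_{j,s}:=\mathbb E[K_{j,s}\mid\mathcal F_s]\ge1-o(1).$$

Also $\mathbb E[K_{j,s}^2\mid\mathcal F_s]\le k^{1-\kappa}$, because a likelihood ratio has mean one. Define

$$\xi_j=\frac1{H_j}\sum_{s\in\mathcal S_j(x)}(K_{j,s}-\bar K_{j,s}).$$

This variable is $\mathcal F_{\tau_j}$-measurable. Every $s$ in the sum satisfies $s\ge\tau(x-H_j)$, so $\xi_j$ has conditional mean zero given $\mathcal F_{\tau(x-H_j)}$. Each $\xi_i$ with $i>j$ is measurable with respect to that field. The $\xi_j$ are therefore orthogonal. By Cauchy–Schwarz and $|\mathcal S_j(x)|\le\varrho H_j$, we have $\mathbb E\xi_j^2\le\varrho^2k^{1-\kappa}$. Thus

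$$\mathbb E\Big|\frac1k\sum_{j=1}^k\xi_j\Big|\le\varrho k^{-\kappa/2}.$$

Let $U_j$ be the uniform density on $[0,H_j]$. Counting the marks near the two ends of the window gives

$$|\mathcal S_j(x)|/H_j\ge(f*U_j)(x)-3\varrho/k^2.$$

Now $X_j(x)\ge(1-o(1))|\mathcal S_j(x)|/H_j+\xi_j$. Average (5) over $j$, and use $f\le\varrho$ and (4) on the error terms. We obtain

$$\frac1k\sum_{j=1}^k\frac{D_j}{H_j}\ge(1-o(1))\,\mathbb E\,\frac1k\sum_{j=1}^k\langle f,f*U_j\rangle-o(T^2/\beta).\tag{6}$$

*Step 4: counting pairs.* Bunching can reduce the pair count at one scale, but it cannot do so at most scales together. In terms of Fourier transforms, we claim that

$$\frac1k\sum_{j=1}^k\operatorname{Re}\hat U_j(\omega)\ge|\hat U_k(\omega)|^2-\frac5k\qquad\text{for all }\omega.\tag{7}$$

Put $y_j=H_j|\omega|$. Then

$$\operatorname{Re}\hat U_j(\omega)=\frac{\sin y_j}{y_j}\ge\mathbf 1\{y_j\le1\}-\min\{y_j^2,1/y_j\}.$$

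The $y_j$ form a geometric sequence with ratio $k^2$, so the subtracted terms sum to at most $4$. If $y_{k-1}\le1$, the left side of (7) is at least $1-5/k$. Otherwise it is at least $-4/k$, while $|\hat U_k(\omega)|^2\le4/y_k^2\le1/k$. This proves (7).

The function $f*U_k$ has integral $N$ and is supported in $[0,I_{T+1}+2H_k]$. Plancherel's identity, (7), and Cauchy–Schwarz give

$$\frac1k\sum_{j=1}^k\langle f,f*U_j\rangle\ge\|f*U_k\|_2^2-\frac5k\|f\|_2^2\ge\frac{N^2}{I_{T+1}+2H_k}-\frac{5\varrho T}{k}.$$

By Cauchy–Schwarz again, the right side has expectation at least

$$\frac{(\mathbb EN)^2}{\beta+2H_k}-o(T^2/\beta)=(1-o(1))\frac{T^2}{\beta}.$$

By (6), some $j$ has $D_j/H_j\ge(1-o(1))T^2/\beta$. Let $\kappa\to0$. ∎

### B.2 From Delay to Regret

**Proposition 1 (Regret after one change).** *Fix $\kappa>0$, $\zeta\in(0,1/2)$, and a compact subset of the interior of $\mathcal N$. The following holds for all large $T$, all $\mu$ in that subset, and all $b\in[T^\zeta,T^{1-\zeta}]$. If a strategy has regret at most $b$ on the constant path $\mu$, then its regret is at least $(\Gamma(\mu)-\kappa)TL/b$ on some path from $\mu$ with one change, of size at most $\kappa$.*

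*Proof.* We may assume $\Gamma(\mu)>\kappa$. Put $\gamma=\Gamma(\mu)-\kappa/2$ and $\bar F=\mathbb E\sum_tF_\mu(z_t)$. The mean of a bounded random vector lies in the convex hull of its range. Hence $\bar F$ is the information of a design with price at most $b$.

Add a multiple of the spanning design that has price at most $\kappa b/(4\bar\Gamma)$ and information at least $cbI$. After multiplication by $\gamma/b$, the combined design costs less than $\Gamma(\mu)$, so it is infeasible in (1). There is therefore a unit vector $e$ with

$$e^\top\bar Fe+cb<bv/\gamma,\qquad v:=e^\top Q_\mu e.$$

In particular, $v$ is bounded away from zero. The number $\beta=bv/\gamma$ has order $b$ and bounds $\mathbb EI_{T+1}$.

Mark $t$ if $\Delta_\mu(z_t)\le h_k^{-2}$. The expected number of unmarked periods is at most $bh_k^2=o(T)$. By Lemma 2, a marked period has $\Delta_{\nu^j}(z_t)\ge(1-o(1))v/(2h_j)$ for every $j$.

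If the parameter changes to $\nu^j$ at $s$, a period $t\ge s$ is marked with probability $\mathbb E[\chi_t\mathcal L_j(s,t)]$. The regret, averaged over $s=1,\dots,T$, is thus at least $(1-o(1))vD_j/(2h_jT)$. For the index $j$ given by Lemma 4, this is at least

$$(1-o(1))\,v\Lambda T/\beta=(1-o(1))\,\gamma TL/b.$$

The change has size at most $1/k$. ∎

### B.3 The Lower Bound in Theorem 1

Put $A=\Gamma TL$ and take a strategy with no-change loss at most $B$. Let $R$ be the larger of its worst-case regret and $T^{1/3}$, and let $b=\min\{B,R\}$. The claimed bound has order at least $\sqrt A\gg T^{1/3}$, so it suffices to prove it for $R$. If $b>T^{3/4}$, it is immediate. Assume otherwise.

Fix an integer $W$ and take $W$ consecutive windows of length $\lfloor T/W\rfloor$. Let $b_i$ be the no-change regret in window $i$, and put $y_i=R-b_1-\dots-b_i$. Then $y_0=R$ and $y_W\ge R-b\ge0$.

Apply Proposition 1 to window $i$ with budget $b_i+bW^{-3/2}$, treating the earlier record as randomization. A change in this window leaves the regret of earlier windows unchanged. Hence

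$$y_{i-1}\,(b_i+bW^{-3/2})\ge(1-o(1))A/W.$$

Each difference $y_{i-1}^2-y_i^2=2y_{i-1}b_i-b_i^2$ is nonnegative. At most $\sqrt W$ windows have $b_i>b/\sqrt W$. Summing over the others gives

$$2Rb-b^2\ge y_0^2-y_W^2\ge(2-o(1))(1-W^{-1/2})A-W^{-1/2}(2Rb+b^2).$$

Let $T\to\infty$ and then $W\to\infty$. We obtain $R\ge(1-o(1))(A/b+b/2)$, with $b\le B$. ∎

### B.4 The Lower Bound in Theorem 2(ii)

Define $a_0=0$ and positive numbers $a_s$ by $a_s(a_s-a_{s-1})=2$. Then $a_1^2=2$ and $a_s^2-a_{s-1}^2=4-4/a_s^2$. It follows that $a_s^2\ge2s$, and then that $a_S^2\ge4S-2-2\log S$.

Choose a closed ball in the interior of $\mathcal N$ on which $\Gamma\ge\bar\Gamma-\kappa$, and start at its center. Fix $W$ and use windows of length $T_1=\lfloor T/(W+S)\rfloor$. Put $A_1=(\bar\Gamma-2\kappa)T_1\log\log T_1$, with $\kappa$ small enough that $A_1>0$.

We build a deterministic path one window at a time, with counters $(s,w)$ that start at $(S,W)$. While $s\ge1$ and $w>\sqrt W$, set

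$$b=a_s\sqrt{A_1}\,(\sqrt w-\sqrt{w-1}).$$

If the regret in the next window without a change exceeds $b$, make no change and decrease $w$ by one. Otherwise decrease $s$ by one and use the change from Proposition 1. Its regret in the window is at least

$$A_1/b\ge(a_s-a_{s-1})\sqrt{A_1(w-1)}.$$

The changes can be taken small enough to keep the path in the ball.

In both cases, the regret is at least $1-W^{-1/2}$ times the decrease in $a_s\sqrt{A_1w}$. At the end this quantity is at most $a_S\sqrt{A_1}\,W^{1/4}$. The total regret is therefore at least

$$(1-W^{-1/2})\,a_S\sqrt{A_1}\,(\sqrt W-W^{1/4}).$$

Let $T\to\infty$, $W\to\infty$, and $\kappa\to0$, in that order. ∎

## Appendix C. Upper Bounds

### C.1 Audits and Spells

Cut the horizon at each change and at the end of each recalibration. We call the pieces *spells*. Within a spell, the parameter $\nu$, the working model $\mu$, and $\delta=\nu-\mu$ are constant. In bounding costs within a spell, we may suppose that no further change occurs, since a change only truncates the spell. *Overhead* means periods spent in audits and recalibrations.

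Call a recalibration *faulty* if one of its blocks runs under a constant parameter and produces a point more than $r_*/4$ from that parameter.

**Lemma 5 (Audits and recalibrations).**

*(i) An audit and its ensuing recalibration last at most $CM$ periods. If $\|\delta\|\le r/2$, their expected duration within the spell is at most $Cu/r^2$.*

*(ii) If $\|\delta\|\ge2r$, an audit of radius $r$ is abandoned within the spell with probability at most $Ce^{-cu}$.*

*(iii) Given the past, a recalibration is faulty with probability at most $Ce^{-cu}$. If it is not faulty and contains at most one change, its output is within $r_*$ of a parameter in force during it.*

*Proof.* All radii used satisfy $u/r^2\le M$. If $\|\delta\|\le r/2$, the sub-Gaussian bound shows that an audit survives a count $i\ge u/r^2$ with probability at most $Ce^{-cir^2}$. Summing over $i$ and using $Me^{-cMr^2}\le C/r^2$ proves (i).

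In (ii), abandonment requires a coordinate of the centered partial sum to exceed $cir$ in absolute value for some $i\ge u/r^2$. Apply the maximal inequality to the exponential supermartingale whose parameter is a small multiple of $\pm r$. This gives the bound $Ce^{-cu}$.

For (iii), taking a nearest point of $\mathcal N$ at most doubles the error, and $Mr_*^2\ge u$. This gives the probability bound. With at most one change, at least three blocks run under a constant parameter. Two of them share that parameter, so some pair of points agrees within $r_*/2$. Every pair includes one of these three blocks. The output is thus within $3r_*/4$ of a parameter in force. ∎

Call an audit *quiet* in either of two cases:

- It comes from step 2, and $\|\delta\|\le r_0/2$.
- It comes from step 3, its window lies in the current spell, and $\|\delta\|\le\kappa\rho_w$.

**Lemma 6 (Routine overhead).** *Consider the recalibrations of step 1 and the quiet audits with their ensuing recalibrations. Counting each only until the next change, their expected total duration is $o(\varepsilon T)$.*

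*Proof.* There are at most $C\varepsilon T$ routine batches. Step 1 therefore contributes at most $C\varepsilon TM/q_1=O(\varepsilon T/u)$. By Lemma 5(i), step 2 contributes $O(\varepsilon Tu^2/u^5)$.

For step 3, fix $w$ and $q$, and condition on the history at the start of the window. A quiet audit requires the centered window mean to have norm at least $(1-\kappa)\rho_w$. Take a net of the unit sphere of $\|\cdot\|$, of bounded size, whose linear functionals recover the norm within a factor $1-\kappa/4$. One of these functionals must be at least

$$y=(1-\kappa/4)(1-\kappa)\rho_w.$$

Both $y$ and $|\delta|$ are $O(u^{-1/4})$. Chernoff's bound with Lemma 1(ii) gives probability at most

$$C\exp\{-(1-o(1))wy^2/2\}\le Ce^{-(1+\kappa)L}.$$

Scale $w$ has at most $C\varepsilon T/w$ checks. Each quiet audit at this scale has expected duration at most $Cu/\rho_w^2\le Cw$. Finally, $|\mathcal W|\le C\log T=Ce^L$. Step 3 thus contributes at most $C\varepsilon Te^{-\kappa L}$. ∎

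**Lemma 7 (One spell).** *Condition on the history at the start of a spell. Suppose that all cycles starting in it have rate at least $\varepsilon_-$, a number of order $\varepsilon$.*

*(i) The expected regret of its waiting periods is at most $(1+O(\kappa))\gamma_\mu L/\varepsilon_-+o(L/\varepsilon)$.*

*(ii) Its routine batches, together with its overhead not counted in Lemma 6, have expected duration at most $Cu^6M=o(L/\varepsilon)$.*

*Proof.* Let $N$ be the number of routine batches contained in the spell. Step 1 ensures $N\le q_1$. We claim that

$$\mathbb EN\le\begin{cases}Cu^5,&\|\delta\|\ge2r_0,\\ (1+O(\kappa))\,2L/\|\delta\|^2,&0<\|\delta\|<2r_0.\end{cases}\tag{8}$$

In the first case, Lemma 5(ii) shows that each run of $\lceil u^5\rceil$ routine batches ends the spell with conditional probability $1-o(1)$.

In the second case, take the least $w$ of the form $\lceil(1+\kappa)^i\rceil$ with $\rho_w\le(1-\kappa)\|\delta\|$. Then

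$$L\sqrt u\le2L/\|\delta\|^2\le w\le(1+O(\kappa))\,2L/\|\delta\|^2.$$

If $w>q_1$, the claim follows from $N\le q_1$. Otherwise, each run of $w+\lceil\kappa w\rceil$ routine batches contains a complete checked window of length $w$. By Chebyshev's inequality, its mean is within $\kappa\|\delta\|$ of $\delta$ with probability at least $1-C/L$. In that event, an audit of radius $\rho_w/3\le\|\delta\|/2$ follows, unless the spell has already ended. Each run therefore ends the spell with conditional probability $1-o(1)$. This proves (8).

We now prove (i). The cycle in progress at the start contributes at most $C/\varepsilon$. At most $N+1$ further cycles start in the spell, each with at most $\lceil\lambda_\mu\gamma_\mu/\varepsilon_-\rceil$ waiting periods. If $\|\delta\|\ge2r_0$, their expected regret is $O(u^5/\varepsilon)=o(L/\varepsilon)$. Otherwise, for large $T$, (2) and Lemma 2(i) give

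$$\Delta_\nu(z[\mu])\le\|\delta\|^2/(2\lambda_\mu).$$

Multiplying these bounds and using (8) proves (i). If $\delta=0$, waiting costs nothing.

We next prove (ii). Routine batches take $O(q_1)=O(uM)$ periods. An audit or recalibration in progress at the start takes at most $CM$ more. Every other audit that is not quiet belongs to one of four classes.

- *Audits of radius at most $\|\delta\|/2$.* Each ends the spell with probability at least $1/2$. Their expected duration is $O(M)$.
- *Step 2 audits with $r_0/2<\|\delta\|<2r_0$.* By (8), their expected number is $O(Lu/u^5)=O(u^6)$. Their expected duration is $O(u^6M)$.
- *Step 3 audits with $\kappa\rho_w<\|\delta\|<2\rho_w/3$.* Only boundedly many scales qualify. Each has $w\ge cL/\|\delta\|^2$ and $w\ge L$. By (8), each has a bounded expected number of checks. The expected duration is $O(M)$.
- *Step 3 audits with $\|\delta\|\le\kappa\rho_w$ whose window begins before the spell.* There are boundedly many at each scale. By Lemma 5(i), their expected duration is at most $C\sum_{w\in\mathcal W}uw/L\le Cuq_1/L=O(M)$.

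The total is $O(u^6M)=O(u^8/\varepsilon)$, and $L=u^{10}$. ∎

### C.2 Total Regret

Call a spell *good* if it begins in period 1 or after a recalibration, and has $|\delta|\le r_*$. Call the other spells *bad*. A bad spell is *principal* if it begins at a change outside a recalibration, or at the end of a recalibration that contained a change. A path with $S$ changes has at most $S$ principal spells. Let $\varepsilon_t$ be the rate of the cycle containing period $t$.

**Proposition 2 (Regret of the procedure).** *On a path from $\nu^{\rm sim}$ with $S$ changes, the regret is at most*

$$\mathbb E\sum_{t\text{ in good spells}}\varepsilon_t+\mathbb E[\text{waiting regret in principal spells}]+o(\varepsilon T+SL/\varepsilon).$$

*The expected number $U$ of completed faulty recalibrations satisfies $UL/\varepsilon=o(\varepsilon T+SL/\varepsilon)$.*

*Proof.* A good spell starts with a new cycle. All its audits are quiet, since $r_*=o(r_0)$ and $r_*=o(\rho_{q_1})$. Each waiting period costs at most $Cr_*^2=o(\varepsilon)$. Each routine batch costs at most $\lambda_\mu\gamma_\mu+Cr_*$. This is at most $1+o(1)$ times the sum of $\varepsilon_t$ over the preceding waiting periods. With Lemma 6, this accounts for the good spells.

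A bad spell that is not principal has one of two forms. It may begin at a change inside a recalibration, in which case it has no waiting periods. Otherwise, by Lemma 5(iii), it begins after a faulty recalibration. The expected number of bad spells is thus at most $2S+U$.

Let $\Omega$ be the expected overhead. A completed recalibration takes at least $M$ periods, and whether it will be completed is known when it starts. Lemmas 5–7 give

$$U\le Ce^{-cu}\,\Omega/M,\qquad\Omega\le o(\varepsilon T)+Cu^6M(2S+U).$$

Hence $U\le Ce^{-cu}(\varepsilon T/M+u^6S)$, which gives the second claim. By Lemma 7, the costs not yet accounted for total at most $o(SL/\varepsilon)+CUL/\varepsilon$. This gives the first claim. ∎

If the starting point is unknown, we begin with a recalibration from an arbitrary working model. This adds $O(M)$ overhead. The same proof then gives Proposition 2 with $S+1$ in the error terms.

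### C.3 The Upper Bound in Theorem 1

Put $A=\Gamma TL$, $b=(1-\kappa)\min\{B,\sqrt{2A}\}$, and $\varepsilon=b/T$. Choose $A'=(1+O(\kappa))(\Gamma+\kappa)TL\ge A$ so that, for $\mu$ near $\nu^{\rm sim}$, the leading term in Lemma 7(i) is at most $A'/(T\varepsilon_-)$. Define

$$R=\frac{A'}b+\frac b2,\qquad g(t)=\frac{A'/T}{\sqrt{R^2-2A't/T}}\quad(0\le t\le T).\tag{9}$$

We have $R^2-2A'=(A'/b-b/2)^2$ and $b^2\le(1-\kappa)^2\,2A'$. Hence $g$ is increasing, with values in $[\varepsilon/2,\varepsilon/\kappa]$. Integration gives

$$\int_0^Tg=b\le R,\qquad\int_0^tg+\frac{A'}{Tg(t)}=R.\tag{10}$$

Take $\nu^{\rm sim}$ as the *anchor*. A cycle starting in period $t$ uses the rate $g(t-1)$ if its working model is within $2r_*$ of the anchor. Otherwise it uses $\kappa\varepsilon$. By Proposition 2 and (10), the no-change loss is at most $(1+o(1))b\le B$.

Suppose the parameter changes from $\nu_0$ to $\nu$ in period $s$. There is at most one principal spell. The event that its working model came from a faulty recalibration contributes at most $CUL/\varepsilon=o(R)$. Outside that event, its working model is within $r_*$ of $\nu_0$. Indeed, by Lemma 5(iii), the only other possibility is a recalibration containing the change whose output is within $r_*$ of $\nu$. The spell after such a recalibration is good.

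If $|\nu-\nu_0|\le4r_*$, the principal spell has waiting regret $O(Tr_*^2)=o(b)$. The total regret is at most $b+o(R)\le(1+o(1))R$.

If $|\nu-\nu_0|>4r_*$, every good spell after the change uses the rate $\kappa\varepsilon$. Every cycle starting in the principal spell has rate at least $g(s-1)$. Proposition 2, Lemma 7(i), and (10) bound the regret by

$$\int_0^{s-1}g+\kappa b+\frac{A'}{Tg(s-1)}+o(R)\le(1+\kappa+o(1))R.$$

Letting $\kappa\to0$ completes the proof. ∎

### C.4 The Upper Bounds in Theorem 2

With the constant rate $\varepsilon$, Proposition 2 and Lemma 7 bound the regret by

$$(1+o(1))\varepsilon T+(1+O(\kappa)+o(1))(\bar\Gamma+\kappa)SL/\varepsilon.$$

For part (i), take $\varepsilon=(1-\kappa)B/T$ and let $\kappa$ tend to zero sufficiently slowly. For the general bound in part (ii), begin with a recalibration and take $\varepsilon=\sqrt{S\bar\Gamma L/T}$.

For $S=1$, begin with a recalibration and use its output as the anchor. Follow Section C.3 with $B=\infty$ and with $\bar\Gamma$ in place of $\Gamma$. That argument needs only an anchor within $r_*$ of $\nu_0$. If the initial recalibration is not faulty, either this holds or the change has already occurred and the anchor is within $r_*$ of the new parameter. In the second case, the rest of the run has no change and costs at most $b+o(R)$. A faulty initial recalibration has probability $o(1)$ and contributes $o(R)$.

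For $S=0$, run $\lceil\sqrt T\rceil$ batches and then deploy the plug-in decision of the projected estimate. The estimate has mean squared error $O(T^{-1/2})$, so Lemma 2(i) gives regret $O(\sqrt T)$. ∎

## Appendix D. Evaluation of the Constant

We use Finsler's lemma: if a symmetric matrix $P$ is positive definite on $x^\perp$, then $P+txx^\top$ is positive definite for large $t$.

*Proof of Theorem 3.* Here $F_\mu(z)=\theta(z)\theta(z)^\top/\sigma^2$ and $\mathcal H=\nabla V(\mu)^\perp$. Write $Q=Q_\mu$, and choose $Q$-orthonormal vectors $\delta_1,\dots,\delta_d\in\mathcal H$. Then $\sum_l(\delta_l^\top Q\delta)^2=\delta^\top Q\delta$ for $\delta\in\mathcal H$.

For small $s>0$, the decision $z_l=z[\mu+s\delta_l]$ satisfies

$$\theta(z_l)=\nabla V(\mu)+sQ\delta_l+o(s),\qquad\Delta_\mu(z_l)=s^2/2+o(s^2).$$

Give each $z_l$ the weight $\sigma^2/s^2$. As $s\to0$, the price tends to $d\sigma^2/2$, and the information form on $\mathcal H$ tends to that of $Q$. Add $\kappa$ times the spanning design. For small $s$, the information then strictly dominates $Q$ on $\mathcal H$. By Finsler's lemma, a large free weight on $z[\mu]$ makes the design feasible. Letting $s\to0$ and then $\kappa\to0$ gives $\Gamma(\mu)\le d\sigma^2/2$.

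If $d\ge1$, Lemma 2(ii) gives $\delta_1^\top F_\mu(z)\delta_1\le C\Delta_\mu(z)$. A feasible design has information at least $1$ in the direction $\delta_1$, so its price is at least $1/C$.

Under the final hypothesis, every $z$ and every $\delta\in\mathcal H$ satisfy

$$\theta(z)^\top\delta-\Delta_\mu(z)=m(z,\mu+\delta)-V(\mu)\le\tfrac12\delta^\top Q\delta.$$

Taking $\delta=\sum_l(\theta(z)^\top\delta_l)\delta_l$ gives $\sum_l(\theta(z)^\top\delta_l)^2\le2\Delta_\mu(z)$. Every feasible design therefore satisfies

$$d\le\sum_z\eta(z)\sum_l\delta_l^\top F_\mu(z)\delta_l\le\frac2{\sigma^2}\sum_z\eta(z)\Delta_\mu(z).\qquad∎$$

*Proof of Corollary 1.* (i) We have $V(\nu)=|\nu|$, and the coordinate vectors form a spanning design. The hidden subspace is $\mu^\perp$, on which $Q_\mu=I/|\mu|$. Thus $d=p-1$. For $\delta\perp\mu$,

$$|\mu+\delta|\le|\mu|+|\delta|^2/(2|\mu|).$$

Theorem 3 gives $\Gamma\equiv(p-1)\sigma^2/2$. Theorems 1 and 2 give the regret.

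(ii) Any two distinct prices form a spanning design, and $V=\alpha_1^2/(4\alpha_2)$ near $\mathcal N$. With $z^*=z[\nu]$,

$$\Delta_\nu(z)=\alpha_2(z-z^*)^2,\qquad F_\nu(z)=\frac{(1,-z)^\top(1,-z)}{\sigma^2},\qquad Q_\nu=\frac{(1,-2z^*)^\top(1,-2z^*)}{2\alpha_2}.$$

The kernel of $F_\nu(z^*)$ is spanned by $\delta=(z^*,1)^\top$. In this direction,

$$\delta^\top F_\nu(z)\delta=\frac{\Delta_\nu(z)}{\alpha_2\sigma^2},\qquad\delta^\top Q_\nu\delta=\frac{(z^*)^2}{2\alpha_2}.$$

Every feasible design thus has price at least $\sigma^2(z^*)^2/2$. Conversely, a design with any larger price strictly dominates $Q_\nu$ in the direction $\delta$. By Finsler's lemma, it becomes feasible after adding free weight at $z^*$. Hence $\Gamma(\nu)=\sigma^2(z^*)^2/2$, and Theorem 1 gives the regret. ∎
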